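\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{enumitem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathsf{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Optimal Local Redaction of Markovian Data:\\ An Exact Solution for Two States and Hardness for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider local mechanisms that redact samples of a Markov chain to limit the leakage about its initial state. For binary chains, Massny, Bitar, Ye, and El Rouayheb expressed the optimal privacy-utility tradeoff as a Markov Decision Process with a continuous state. They left efficient algorithms and nonbinary alphabets open. We solve their decision process: for $n$ samples, every optimal mechanism is one of at most $n(n+1)/2$ candidates, each the unique solution of an explicit convex program. A private mechanism within $\delta$ of the optimal utility can thus be found in time polynomial in the input size and $\log(1/\delta)$. With three states, even accuracy $n^{-\gamma}$ is NP-hard for every $\gamma>0$. For any fixed alphabet, a small excess leakage restores polynomial time.
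\end{abstract}

\section{Introduction}

Deleting a record does not make it forgotten when correlated records remain available. In a time series, for example, the samples that follow a deleted one may reveal its value. Some of them must then be removed too, and one would like to remove as few as possible.

Pufferfish privacy~\cite{pufferfish} and inferential privacy~\cite{inferential} measure such leakage by likelihood ratios. Noise-adding mechanisms for Markov chains were designed in~\cite{song}, and deletion under database dependency rules is studied in~\cite{seal}. We consider \emph{redaction}, where every sample is either erased or published unchanged. When the mechanism sees the protected initial state and its own earlier outputs, the optimal redaction of a Markov chain under perfect privacy is known~\cite{genotypes,sst}.

A Local Redaction Mechanism (LRM) decides on each sample from that sample alone. LRMs were studied in~\cite{threeregion}, where a convex sufficient condition for privacy yields suboptimal designs. The closest work to ours is that of Massny, Bitar, Ye, and El Rouayheb~\cite{source}. Their main theorem shows that, for binary chains, an optimal LRM is given by a finite-horizon deterministic Markov Decision Process (MDP). This MDP has continuous states and actions, and they evaluate it on a grid without an error guarantee. They name efficient algorithms and nonbinary alphabets as future work. We know of no later progress on either.

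\paragraph*{Contributions}
We solve the MDP of~\cite{source} for all binary chains, homogeneous or not. Its cost function is nonconvex. However, once the redaction window is fixed, the feasible points at which all partial derivatives are nonpositive form a convex set. We show that the optimum is the greatest element of one such set (Theorem~\ref{thm:binary}). This gives a polynomial-time algorithm that meets the leakage constraint exactly (Theorem~\ref{thm:algorithm}). We then extend the MDP characterization to all finite alphabets and give an approximation scheme with a small excess leakage (Theorem~\ref{thm:general}). Unless $\mathrm{P}=\mathrm{NP}$, this excess cannot be removed for any alphabet with at least three symbols (Theorem~\ref{thm:hard}).

\section{Problem Setting and Definitions}

\paragraph*{Notation}
We write $[m,n]\triangleq\{m,\dots,n\}$ and $[n]\triangleq[1,n]$. Vectors are bold, $\e_x$ is a unit vector, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors or matrices hold entrywise. The \emph{greatest element} of a set is a member that is at least as large as every other member in every coordinate. Logarithms are natural.

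\paragraph*{Problem formulation}
We use the model of~\cite{source}. Let $X_0,\dots,X_n$ be a publicly known Markov chain on an alphabet $\mathcal X$ of size $k$, with transition matrices $P_t(x,x')\triangleq\Pr(X_t=x'\mid X_{t-1}=x)$. The row vector $\pi_t$ is the distribution of $X_t$, and $\pi_0$ has full support. An LRM is given by vectors $\q_1,\dots,\q_n\in[0,1]^{\mathcal X}$. Using independent coins, it outputs $Y_t=\star$ with probability $q_t(X_t)$ and $Y_t=X_t$ otherwise.

\begin{definition}[Leakage and utility]
The leakage and the utility of an LRM with output $\Y=(Y_1,\dots,Y_n)$ are
\[
\mathcal L\triangleq\log\max_{\y\in\operatorname{supp}(\Y),\;x,x'\in\mathcal X}\frac{\Pr(\Y=\y\mid X_0=x)}{\Pr(\Y=\y\mid X_0=x')},
\qquad
\nu\triangleq\frac1n\sum_{t=1}^n(1-\pi_t\q_t).
\]
Given $\epsilon\ge0$, the LRM is \emph{private} if $\mathcal L\le\epsilon$. A private LRM of maximum utility is \emph{optimal}, and its utility is denoted by $\nu_\star$.
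\end{definition}

We put $E\triangleq e^\epsilon$. In computational statements, the input is the list $E,\pi_0,P_1,\dots,P_n$, with rational entries written in binary.

\paragraph*{Definitions}
The \emph{likelihood vector} of an event lists its probabilities given $X_0=x$ for $x\in\mathcal X$. Privacy means that the likelihood vector of every output lies in the convex cone
\[
\K\triangleq\{\mathbf v\ge0 \mid v(x)\le E\,v(x')\text{ for all }x,x'\}.
\]
Let $F_0\triangleq I$ and $F_t\triangleq F_{t-1}P_t\operatorname{diag}(\q_t)$. Thus $F_t(x,x')$ is the probability, given $X_0=x$, that $X_1,\dots,X_t$ are all redacted and $X_t=x'$. For a nonnegative matrix $F$, define
\begin{equation}\label{eq:actions}
\mathcal A_t(F)\triangleq\big\{\q\in[0,1]^{\mathcal X} \mid FP_t\q\in\K,\text{ and }q(x)=1\text{ whenever }FP_t\e_x\notin\K\big\}.
\end{equation}

The remaining definitions concern $\mathcal X=\{0,1\}$. If some $P_t$ has equal rows, then $X_t,\dots,X_n$ are independent of the past. They can be released, and the chain shortened. So we assume that all $P_t$ are invertible, which implies that all $\pi_t$ have full support. Let $p_t\triangleq\pi_t(0)$ and
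\[
a_t\triangleq P_t(1,1),\quad b_t\triangleq P_t(0,1),\quad
A_t\triangleq\Pr(X_t=1\mid X_0=1),\quad B_t\triangleq\Pr(X_t=1\mid X_0=0).
\]
We name the states at successive times so that $a_t>b_t$. Then $A_t-B_t=\prod_{j\le t}(a_j-b_j)>0$.

Let $\tau$ be the first $t\in[n]$ for which a column of $P_1\cdots P_t$ lies in $\K$. Swapping the two names at all times preserves $a_t>b_t$, so we may assume that column $0$ of $P_1\cdots P_\tau$ lies in $\K$. Define
\[
\sigma_t\triangleq\frac{A_t-EB_t}{E(1-B_t)-(1-A_t)}\le1,
\qquad
\kappa_t\triangleq\frac{p_{t-1}}{p_t}(a_t-b_t),
\]
and, for $s\in[0,1]$,
\[
U_t(s)\triangleq a_t+(1-a_t)s,\qquad V_t(s)\triangleq b_t+(1-b_t)s,\qquad g_t(s)\triangleq\frac{V_t(s)}{U_t(s)}.
\]
Since $g_t'=(a_t-b_t)/U_t^2$, each $g_t$ is increasing and concave, with $g_t(1)=1$. We set $g_{n+1}\equiv1$.

If $\tau$ does not exist, nothing can be released. If $\sigma_\tau\le0$, it is optimal to release exactly $X_\tau,\dots,X_n$. Both facts follow from Corollary~\ref{cor:basic} and Lemma~\ref{lem:ratio} below. We call the instance \emph{nontrivial} if $\tau$ exists and $\sigma_\tau>0$.

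\section{Main Results}

We describe a binary LRM by a window $[m,w]$ and one likelihood ratio for each sample in it.

\begin{definition}
Let $\tau\le m\le w\le n$ with $\sigma_m>0$, and fix $s_m\triangleq\sigma_m$ and $s_{w+1}\triangleq0$. A \emph{ratio vector} for $[m,w]$ is a vector $\s=(s_{m+1},\dots,s_w)\in[0,1]^{w-m}$, empty if $m=w$, such that
\begin{equation}\label{eq:feasible}
s_t\le g_{t+1}(s_{t+1}),\qquad t\in[m,w].
\end{equation}
The LRM \emph{induced} by $\s$ always redacts $X_t$ for $t<m$ and always releases $X_t$ for $t>w$. For $t\in[m,w]$ it uses
\[
q_t(1)=1,\qquad q_t(0)=q_t\triangleq s_t/g_{t+1}(s_{t+1}),
\]
where $0/0\triangleq0$. The set $\mathcal S_{m,w}$ consists of the ratio vectors that also satisfy
\begin{equation}\label{eq:sub}
V_t(s_t)^2\le\kappa_t\,s_{t-1}\,g_{t+1}(s_{t+1}),\qquad t\in[m+1,w].
\end{equation}
\end{definition}

\begin{theorem}\label{thm:binary}
Consider a nontrivial binary instance.
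\begin{enumerate}[label=(\roman*)]
\item Every nonempty $\mathcal S_{m,w}$ is compact and convex and has a greatest element, namely the unique maximizer of $\sum_t s_t$. The LRM $\M_{m,w}$ induced by this element is private.
\item Every optimal LRM equals $\M_{m,w}$ for some window $[m,w]$ on which \eqref{eq:sub} holds with equality and $q_m\ge q_{m+1}\ge\dots\ge q_w>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For a nontrivial binary instance,
\[
\nu_\star=\frac1n\max_{m,w:\ \mathcal S_{m,w}\neq\emptyset}\Big[n-w+\sum_{t=m}^w p_t\big(1-q_t^{m,w}\big)\Big],
\]
where $q_t^{m,w}$ are the redaction probabilities $q_t$ of $\M_{m,w}$.
\end{corollary}

The convex programs can be solved to high precision without exceeding the allowed leakage.

\begin{theorem}\label{thm:algorithm}
For $k=2$ and $\delta\in(0,1)$, a private LRM with utility at least $\nu_\star-\delta$ can be computed with a number of bit operations polynomial in the input size and $\log(1/\delta)$.
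\end{theorem}

For larger alphabets, the matrix $F_t$ takes the place of the scalar state in~\cite{source}.

\begin{theorem}\label{thm:general}
For every finite alphabet, $\nu_\star=W_1(I)/n$, where $W_{n+1}\equiv0$ and, for $F\ge0$ with $F\mathbf 1\in\K$,
\begin{equation}\label{eq:bellman}
W_t(F)=\max_{\q\in\mathcal A_t(F)}\Big[1-\pi_t\q+W_{t+1}\big(FP_t\operatorname{diag}(\q)\big)\Big].
\end{equation}
For $\delta\in(0,1)$, an LRM with leakage at most $\epsilon+\delta$ and utility at least $\nu_\star-\delta$ can be computed in time $(\text{input size}/\delta)^{O(k^2)}$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $k\ge3$, $\gamma>0$, and $\epsilon>0$ with $e^\epsilon$ rational. It is NP-hard to approximate $\nu_\star$ within additive error $n^{-\gamma}$.
\end{theorem}

Hence, if $\mathrm{P}\ne\mathrm{NP}$, then $k=2$ is the only nontrivial alphabet size for which a private LRM within $\delta$ of the optimum can always be found in time polynomial in the input size and $1/\delta$.

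\section{Optimal Local Redaction Mechanisms}

We first collect properties that hold for every alphabet. We then prove Theorem~\ref{thm:binary}. Finally, we interpret the solution and outline the proofs of the other theorems, which are completed in the appendices.

\subsection{General Properties}

The leakage of an output is determined by its first released sample, as observed in~\cite{threeregion,source}. In matrix form, this reads as follows.

\begin{lemma}\label{lem:cone}
An LRM is private if and only if $\q_t\in\mathcal A_t(F_{t-1})$ for all $t\in[n]$.
\end{lemma}
\begin{proof}
Consider an output whose first released sample is $y_t=x$. By the Markov property, its likelihood vector is $F_{t-1}P_t\e_x$ times the scalar
\[
(1-q_t(x))\Pr(\Y_{[t+1,n]}=\y_{[t+1,n]}\mid X_t=x).
\]
This scalar is positive for some continuation if and only if $q_t(x)<1$. The fully redacted output has likelihood vector $F_n\mathbf 1=F_{n-1}P_n\q_n$. This proves sufficiency, as well as the necessity of the second condition in \eqref{eq:actions}.

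The vector $F_{t-1}P_t\q_t$ is the likelihood vector of the event $Y_1=\dots=Y_t=\star$. It is a sum of likelihood vectors of outputs, so it lies in $\K$ if the LRM is private.
\end{proof}

\begin{corollary}\label{cor:basic}
(i) Increasing redaction probabilities preserves privacy. (ii) If a private LRM has $q_t(x)<1$, then $P_1\cdots P_t\e_x\in\K$. (iii) An optimal LRM exists.
\end{corollary}
\begin{proof}
An increase of $q_t(x)$ can be carried out by erasing the output symbol $Y_t=x$ with a suitable probability. This replaces likelihood vectors by nonnegative combinations of them, which gives (i). For (ii), which is also in~\cite{source}, consider the likelihood vector of the event $Y_t=x$. For (iii), the private LRMs form a nonempty closed subset of $[0,1]^{nk}$.
\end{proof}

Lemma~\ref{lem:cone} describes a nonconvex feasible set and leaves three questions.
\begin{enumerate}[label=(Q\arabic*)]
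\item \textbf{What shape do the optimal redaction probabilities have?}
\item \textbf{How can the global optimum be identified?}
\item \textbf{What changes beyond two states?}
\end{enumerate}

\subsection{Decomposition into Convex Programs}

Consider a nontrivial binary instance. For an LRM, let $r_{n+1}\triangleq0$ and
\[
r_t\triangleq\min_{\y}\frac{\Pr(\Y_{[t,n]}=\y\mid X_t=0)}{\Pr(\Y_{[t,n]}=\y\mid X_t=1)}\in[0,1],
\]
where $\y$ ranges over the outputs with positive denominator. The next lemma is the recurrence of~\cite[Lemma~2]{source} in different coordinates. We prove it to cover zero transition probabilities as well.

\begin{lemma}[Ratio recurrence]\label{lem:ratio}
If $q_t(1)<1$, then $r_t=0$. Otherwise, $r_t=q_t(0)\,g_{t+1}(r_{t+1})$. For $m\ge\tau$, an LRM that always redacts $X_1,\dots,X_{m-1}$ is private if and only if $r_m\ge\sigma_m$.
\end{lemma}
\begin{proof}
If $q_t(1)<1$, an output with $y_t=1$ has ratio $0$. If $q_t(1)=1$, only outputs with $y_t=\star$ count, and the case $t=n$ is immediate. For $t<n$, the output $(\star,\y')$ has ratio
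\[
q_t(0)\,\frac{b_{t+1}v_1+(1-b_{t+1})v_0}{a_{t+1}v_1+(1-a_{t+1})v_0},
\qquad v_x\triangleq\Pr(\Y_{[t+1,n]}=\y'\mid X_{t+1}=x).
\]
The fraction increases with $v_0/v_1\in[0,\infty]$, so its minimum is $g_{t+1}(r_{t+1})$.

For the last claim, let $v_x\triangleq\Pr(\Y_{[m,n]}=\y\mid X_m=x)$. The likelihood vector $\mathbf u$ of this output has entries
\[
u(0)=B_mv_1+(1-B_m)v_0,\qquad u(1)=A_mv_1+(1-A_m)v_0.
\]
Both columns of $P_1\cdots P_\tau$ satisfy $u(0)\le E\,u(1)$: column $0$ because it lies in $\K$, and column $1$ because $B_\tau<A_\tau$. The vector $\mathbf u$ is a nonnegative combination of them, so it satisfies this inequality too. The other inequality, $u(1)\le E\,u(0)$, rearranges to $v_0\ge\sigma_mv_1$.
\end{proof}

By backward induction, the LRM induced by a ratio vector $\s$ has $r_t=s_t$ for $t\in[m,w+1]$. Hence \emph{every ratio vector induces a private LRM}. Its utility satisfies
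\[
n\nu=n-w+\sum_{t=m}^wp_t-C(\s),\qquad C(\s)\triangleq\sum_{t=m}^w\frac{p_t\,s_t}{g_{t+1}(s_{t+1})}.
\]
We have $(1/g_t)'=-(a_t-b_t)/V_t^2$. So at a ratio vector with positive entries,
\begin{equation}\label{eq:gradient}
\partial_tC\triangleq\frac{\partial C}{\partial s_t}=p_t\left[\frac{1}{g_{t+1}(s_{t+1})}-\frac{\kappa_ts_{t-1}}{V_t(s_t)^2}\right],\qquad t\in[m+1,w].
\end{equation}
Thus \eqref{eq:sub} says that $\partial_tC\le0$. We next determine which of the constraints \eqref{eq:feasible} can be tight at an optimum.

\begin{lemma}[Monotonicity]\label{lem:monotone}
Every optimal LRM is induced by a ratio vector $\s^\star$ with positive entries, for some window $[m,w]$, such that $q_m\ge\dots\ge q_w>0$ and either $m=w$ or $q_m<1$.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:basic}(ii), the samples before $\tau$ are always redacted. Hence $r_\tau\ge\sigma_\tau>0$. Let $w$ be maximal with $r_\tau,\dots,r_w>0$, so that $r_{w+1}=0$. Lemma~\ref{lem:ratio} gives $q_t(1)=1$ and $q_t\triangleq q_t(0)>0$ on $[\tau,w]$. Releasing all samples after $w$ keeps $r_{w+1}=0$ and hence preserves privacy. As all $\pi_t$ have full support, the optimal LRM does release them.

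Suppose that $m\in[\tau,w]$ and that all samples before $m$ are always redacted. Then $r_m=\sigma_m$, since otherwise $q_m$ could be lowered. So the LRM is induced by the ratio vector $s_t=r_t$ for $[m,w]$.

Apply this first with $m=\tau$, and let $t\in[\tau+1,w]$. Equation~\eqref{eq:gradient} can be written as
\[
s_t\,\partial_tC=p_tq_t-p_{t-1}q_{t-1}\frac{(a_t-b_t)s_t}{U_t(s_t)V_t(s_t)}.
\]
Since $V_t(s_t)\ge s_t$ and $U_t(s_t)\ge a_t$, the fraction is at most $1-b_t/a_t\le1-b_t$. Moreover, $p_t\ge(1-b_t)p_{t-1}$. Therefore,
\[
s_t\,\partial_tC\ge p_t(q_t-q_{t-1}).
\]
If $q_t>q_{t-1}$, then $q_{t-1}<1$ and $\partial_tC>0$. A small decrease of $s_t$ then preserves \eqref{eq:feasible} and lowers $C$, contradicting optimality. Hence $q_\tau\ge\dots\ge q_w$. Finally, let $m$ be the first index in $[\tau,w]$ with $q_m<1$, or $m=w$ if there is none.
\end{proof}

The proof of Theorem~\ref{thm:binary} combines order and convexity. Taking the greatest solution of a monotone system of inequalities goes back to Tarski~\cite{tarski}. Convex programming has been used to solve monotone concave systems in program analysis~\cite{gawlitza}. We show that the optimality conditions here form such a system, and that its greatest solution is the one we need.

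\begin{proof}[Proof of Theorem~\ref{thm:binary}]
(i) Constraint \eqref{eq:sub} is equivalent to
\[
V_t(s_t)\le\sqrt{\kappa_t\,s_{t-1}\,g_{t+1}(s_{t+1})}.
\]
The geometric mean is concave and nondecreasing in both arguments, and $g_{t+1}$ is concave and nondecreasing. So each of \eqref{eq:feasible} and \eqref{eq:sub} bounds an affine function of a single $s_t$ by a concave nondecreasing function of the other coordinates.

Concavity makes $\mathcal S_{m,w}$ convex, and monotonicity makes it closed under coordinatewise maxima. It is also compact. A maximizer of $\sum_ts_t$ therefore exists and dominates every member. The LRM it induces is private because it is a ratio vector.

(ii) Take $m$, $w$, and $\s^\star$ from Lemma~\ref{lem:monotone}. If $m=w$, we are done. Otherwise, $0<q_t<1$ on $[m,w]$, so every vector near $\s^\star$ is a ratio vector. Thus $\s^\star$ is an interior minimizer of $C$. By \eqref{eq:gradient}, it satisfies \eqref{eq:sub} with equality and belongs to $\mathcal S_{m,w}$.

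Let $\bar\s\ge\s^\star$ be the greatest element of $\mathcal S_{m,w}$. The segment from $\s^\star$ to $\bar\s$ lies in $\mathcal S_{m,w}$. The derivative of $C$ along it is
\[
\sum_{t=m+1}^w(\bar s_t-s^\star_t)\,\partial_tC,
\]
and every summand is nonpositive. Each point of the segment induces a private LRM, so optimality forces $C$ to be constant on it. Hence every summand vanishes on the whole segment.

Suppose that $\bar\s\ne\s^\star$, and let $t$ be the first index with $\bar s_t>s_t^\star$. Then $s_{t-1}$ is constant along the segment, and $\partial_tC=0$ gives
\[
V_t(s_t)^2=\kappa_t\,s^\star_{t-1}\,g_{t+1}(s_{t+1})
\]
on all of it. The left side is strictly convex along the segment, because $b_t<1$. The right side is concave. This contradiction shows that $\s^\star=\bar\s$.
\end{proof}

\subsection{Interpretation and Complexity}

Inside the window, the variables of~\cite{source} are $\varepsilon_{t+1}=-\log g_{t+1}(s_{t+1})$ and $\gamma_t(\varepsilon_t)=-\log s_t$. Theorem~\ref{thm:binary} therefore identifies the optimal trajectories of their MDP. Equality in \eqref{eq:sub} gives the backward recursion
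\begin{equation}\label{eq:recursion}
s_t=q_t\,g_{t+1}(s_{t+1}),\qquad q_{t-1}=\frac{U_t(s_t)V_t(s_t)}{\kappa_t\,g_{t+1}(s_{t+1})},\qquad t=w,\dots,m+1.
\end{equation}

The recursion and its boundary values alone do not determine the mechanism. For example, let $n=3$ and $E=2$, and let $(a_t,b_t)$ be $(\frac4{77},0)$, $(1,\frac7{135})$, and $(1,0)$. Then $\tau=1$, $\sigma_1=\frac4{81}$, and $\kappa_2=\kappa_3=1$. On the window $[1,3]$, both $(q_1,q_2,q_3)=(\frac89,\frac1{16},\frac1{16})$ and $(\frac49,\frac14,\frac14)$ are stationary. Their costs are $\frac{136}{135}p_1$ and $\frac{124}{135}p_1$, so $C$ is not convex. The greatest element of $\mathcal S_{1,3}$ gives the second one.

To prove Theorem~\ref{thm:algorithm}, we must allow for sets $\mathcal S_{m,w}$ with empty interior. Appendix~\ref{apx:algorithm} relaxes \eqref{eq:sub} slightly but keeps \eqref{eq:feasible}, which alone guarantees privacy. Theorem~\ref{thm:general} follows from Lemma~\ref{lem:cone} by merging nearby matrices $F_t$, see Appendix~\ref{apx:general}.

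Theorem~\ref{thm:hard} rests on a difference between two and three states. In Lemma~\ref{lem:ratio}, only one of the two likelihood-ratio inequalities is ever restrictive. With a third state, a mechanism can release samples while two states stay hidden, and both inequalities matter. Appendix~\ref{apx:hard} uses them to enforce a subset-sum equation.

\section{Discussion and Conclusion}

We return to the three questions.

(Q1) \textbf{Shape of the optimum.} A nontrivial optimal binary LRM has three phases: full redaction, partial redaction with nonincreasing probabilities, and full release. By \eqref{eq:recursion}, it is determined by two indices $m,w$ and one real number $q_w$.

(Q2) \textbf{Identifying the optimum.} A window can contain several stationary points, but only the greatest one can be optimal. It suffices to solve one convex program per window and compare the results.

(Q3) \textbf{Larger alphabets.} The MDP description persists with a matrix-valued state. Under an exact leakage constraint, the design problem is NP-hard already for three states. For a fixed alphabet, an inverse-polynomial excess leakage removes this obstacle.

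Our hard instances are time-inhomogeneous, and their utility gap tends to zero. For $k\ge3$, we leave open the complexity for homogeneous chains, and whether every constant accuracy can be reached in polynomial time without excess leakage.

\section*{Statement of AI Use}
This manuscript, including its proofs, was produced by an AI system (Claude, Anthropic).

\appendices

\section{Proof of Theorem~\ref{thm:algorithm}}\label{apx:algorithm}

We use the weak optimization theorem for the ellipsoid method~\cite[Corollary~4.2.7]{gls}. Let $\mathcal B\subseteq[0,1]^d$ be a convex body with a polynomial-time separation oracle. Call a point \emph{$\xi$-deep} if the ball of radius $\xi$ around it lies in $\mathcal B$. Given a rational linear objective $\ell$ and a rational $\xi>0$, the method runs in polynomial time and does one of two things. Either it asserts correctly that no $\xi$-deep point exists, or it returns a rational $\mathbf z$ within distance $\xi$ of $\mathcal B$ with $\ell(\mathbf z)\ge\ell(\s)-\xi$ for all $\xi$-deep $\s$.

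We may assume that the instance is nontrivial and that $\delta$ is a power of $1/2$. The numbers $p_t,\kappa_t,\sigma_t$ have polynomial bit length. By Lemma~\ref{lem:cone}, the privacy and utility of a rational LRM can be evaluated exactly in polynomial time. The algorithm returns the best private LRM among the following candidates:
\begin{enumerate}[label=(\alph*)]
\item for each $w$, the LRM that always redacts $X_1,\dots,X_w$ and releases the rest;
\item each $\M_{w,w}$ that exists, which is explicit and rational;
\item for each window with $m<w$, the output of Step~4 below. A run that fails or exceeds its polynomial time bound is discarded.
\end{enumerate}
We show that some private candidate has utility at least $\nu_\star-2\delta$. Halving $\delta$ then proves the theorem.

Fix an optimal LRM, with $m,w,\s^\star$ as in Lemma~\ref{lem:monotone}. If $m=w$, it is a candidate of type (b). If $q_w>1-\delta$, then $q_t>1-\delta$ on $[m,w]$. Candidate (a) is then private by Corollary~\ref{cor:basic}(i) and loses at most $\delta$. So assume that $m<w$ and $q_w\le1-\delta$.

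Let $\rho$ be the least positive number among $\sigma_m$ and all $b_t$ and $a_t-b_t$. Then $\rho\le g_t'\le1/\rho$ on $[0,1]$ for $t\le n$. Put $\mu\triangleq\rho^{n+2}/4$ and $\eta\triangleq\delta\mu$.

\emph{Step 1: Lower bounds.} We claim that
\begin{equation}\label{eq:lower}
V_t(s_t^\star)\ge\mu\ \text{ for }t\in[m+1,w],\qquad g_{t+1}(s^\star_{t+1})\ge\mu\ \text{ for }t\in[m,w].
\end{equation}
Let $m<t<w$ and $\Delta\triangleq a_{t+1}-b_{t+1}$, and evaluate all functions at $\s^\star$. Differentiating \eqref{eq:gradient}, and using $\partial_tC=0$ and $g_{t+1}\ge V_{t+1}$, we get
\[
\partial_t^2C=\frac{2(1-b_t)p_t}{V_t\,g_{t+1}}\le\frac{2p_t}{V_tV_{t+1}},\qquad
\partial_{t+1}^2C\le\frac{2p_t\Delta\,s^\star_t}{V_{t+1}^3},\qquad
\partial_t\partial_{t+1}C=-\frac{p_t\Delta}{V_{t+1}^2}.
\]
The Hessian at the interior minimizer $\s^\star$ is positive semidefinite. Its $2\times2$ minor gives $4s_t^\star\ge\Delta V_t$. So $s_t^\star\ge\rho^2/4$ if $m<t<w$ and $b_t>0$.

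If $m<t\le w$ and $b_t=0$, then $s^\star_{t-1}\le g_t(s_t^\star)\le s_t^\star/\rho$. Starting from $s_m\ge\rho$, induction gives $s_t^\star\ge\rho^{2+t-m}/4\ge\mu$ for $m\le t<w$, and also for $t=w$ if $b_w=0$. Since $V_t(s)\ge\max\{b_t,s\}$, the first bound in \eqref{eq:lower} follows. The second follows from $g_t\ge V_t$ and from the fact that $g_{w+1}(0)$ is positive and hence at least $\rho$.

\emph{Step 2: Relaxation.} Define $\mathcal B$ like $\mathcal S_{m,w}$, but with $(1+\eta)\kappa_t$ in place of $\kappa_t$. As in Theorem~\ref{thm:binary}(i), $\mathcal B$ is compact and convex and has a greatest element $\bar\s\ge\s^\star$. The bounds \eqref{eq:lower} persist on the segment from $\s^\star$ to $\bar\s$. On this segment, \eqref{eq:gradient} gives
\[
\partial_tC\le\frac1\mu\Big(1-\frac1{1+\eta}\Big)\le\delta.
\]
So $C(\bar\s)\le C(\s^\star)+n\delta$, and $\bar\s$ induces a private LRM with utility at least $\nu_\star-\delta$.

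\emph{Step 3: A box inside $\mathcal B$.} Let $\zeta_t\triangleq\frac{\eta\mu}6(\rho/2)^{w-t}$. We show that $\mathcal B$ contains every $\s$ with $s_t-s_t^\star\in[\zeta_t,2\zeta_t]$ for $t\in[m+1,w]$. First,
\[
s_w\le(1-\delta)g_{w+1}(0)+\delta\mu\le g_{w+1}(0).
\]
For $t=w-1,\dots,m$, we have $s_{t+1}\le1$ by induction, and hence
\[
g_{t+1}(s_{t+1})\ge g_{t+1}(s_{t+1}^\star)+\rho\zeta_{t+1}\ge s_t^\star+2\zeta_t\ge s_t.
\]
So $\s$ is a ratio vector. In passing from $\s^\star$ to $\s$, the right side of \eqref{eq:sub} does not decrease. By \eqref{eq:lower}, the left side grows by a factor of at most $(1+\eta/3)^2\le1+\eta$. Thus $\s\in\mathcal B$. In particular, $\mathcal B$ contains a ball of radius $R\triangleq\zeta_{m+1}/2$, and $R$ has polynomial bit length.

\emph{Step 4: Computation.} We first separate a rational point of the unit cube from $\mathcal B$. If it violates \eqref{eq:feasible}, linearize the convex function $s_t-g_{t+1}(s_{t+1})$. Suppose instead that it violates the relaxed form of \eqref{eq:sub}, and write $\phi\triangleq(1+\eta)\kappa_ts_{t-1}$. For every constant $\theta$, the convex function
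\[
2\theta V_t(s_t)-\theta^2\phi-g_{t+1}(s_{t+1})
\]
is nonpositive on $\mathcal B$. It is positive at the given point if we take $\theta=V_t/\phi$ there, or $\theta=1/V_t$ when $\phi=0$. Its linearization is a rational separating hyperplane.

Run the ellipsoid method with objective $\sum_ts_t$ and $\xi\le R$. By convexity and Step~3, some $\xi$-deep point is within $\xi/R$ of $\bar\s$ in each coordinate. The output $\mathbf z$ therefore satisfies
\[
\sum_tz_t\ge\sum_t\bar s_t-n\xi/R-\xi,\qquad z_t\le\bar s_t+\xi\ \text{ for all }t.
\]
Hence $|z_t-\bar s_t|\le2n\xi/R$ for all $t$.

The probabilities $\bar q_t=\bar s_t/g_{t+1}(\bar s_{t+1})$ have denominators at least $\mu$, and $g_{t+1}$ is $1/\rho$-Lipschitz. So a $\xi$ of polynomial bit length suffices to compute them within $\delta/2$. Adding $\delta/2$ and truncating at $1$ gives rational probabilities in $[\bar q_t,\min\{1,\bar q_t+\delta\}]$. The resulting LRM is private by Corollary~\ref{cor:basic}(i), and its utility is at least $\nu_\star-2\delta$. \qed

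\section{Proof of Theorem~\ref{thm:general}}\label{apx:general}

By Lemma~\ref{lem:cone}, the private LRMs are exactly the admissible action sequences of a deterministic MDP with state $F_{t-1}$, action set $\mathcal A_t(F_{t-1})$, and reward $1-\pi_t\q_t$. Consider any state $F$ with $F\mathbf 1\in\K$. Its admissible continuations form a compact set, which contains the all-ones continuation. The maxima are therefore attained, and dynamic programming gives \eqref{eq:bellman}.

The algorithm uses the standard technique of trimming the state space~\cite{ibarra,woeginger}. Put $G\triangleq\lceil1/\delta\rceil$ and $\beta\triangleq1+1/(2nG)$, and restrict all redaction probabilities to the grid $\{1/G,2/G,\dots,1\}$. Round an optimal LRM up to this grid. The result $(\tilde\q_t)_t$ is private by Corollary~\ref{cor:basic}(i) and has utility at least $\nu_\star-\delta$. Denote its matrices by $\tilde F_t$.

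Let $p_{\min}$ be the least positive transition probability. For an LRM on the grid, all positive entries of $F_t$ lie in $[(p_{\min}/G)^n,1]$. Two matrices belong to the same \emph{cell} if, in every position, their entries are both zero or lie in the same interval $(\beta^{-j-1},\beta^{-j}]$ with integer $j$. The number of cells is at most
\[
\big(O(n^2G\log(G/p_{\min}))\big)^{k^2}.
\]

Define $\mathcal A_t'$ by \eqref{eq:actions}, with $E$ replaced by $E\beta^{2n}\le e^{\epsilon+\delta}$. The algorithm maintains a list of prefixes, starting with the empty one. At time $t$, it extends each listed prefix by every grid vector in $\mathcal A_t'(F_{t-1})$. Among the extensions whose matrices $F_t$ share a cell, it keeps one with the largest total reward. It finally returns the best listed LRM. The running time is as claimed, and the leakage is at most $\epsilon+\delta$ by Lemma~\ref{lem:cone}.

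We claim that the list at time $t$ contains a prefix whose reward is at least that of $(\tilde\q_1,\dots,\tilde\q_t)$ and whose matrix satisfies
\[
\beta^{-t}\tilde F_t\le F_t\le\beta^t\tilde F_t.
\]
This holds for $t=0$. Take such a prefix at time $t-1$. The vectors $F_{t-1}P_t\tilde\q_t$ and $F_{t-1}P_t\e_x$ are entrywise within a factor $\beta^{t-1}$ of their counterparts for $\tilde F_{t-1}$. Hence $\tilde\q_t\in\mathcal A_t(\tilde F_{t-1})\subseteq\mathcal A_t'(F_{t-1})$, and the extension by $\tilde\q_t$ is considered. Replacing it by the prefix kept in its cell loses no reward and costs one more factor $\beta$. The claim for $t=n$ gives the utility bound. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{apx:hard}

We reduce from the following problem. Given integers $c_1,\dots,c_N$ with $N=2h\ge2$, is there a set $\mathcal I\subseteq[N]$ with $|\mathcal I|=h$ and $\sum_{i\in\mathcal I}c_i=0$? This problem is NP-complete. Indeed, Partition with weights $d_i$ remains NP-complete when the two parts must have equal cardinality~\cite[Problem~SP12]{gj}, and we can set $c_i=Nd_i-\sum_jd_j$. We encode the equation by two opposite inequalities and a cardinality objective, as in the known hardness of two-dimensional knapsack~\cite{gens,korte}.

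\emph{The chain.} Put
\[
c\triangleq\max\{1,|c_1|,\dots,|c_N|\},\quad
\chi\triangleq\frac{E-1}{E+1},\quad
\lambda\triangleq\frac{\chi}{16EN^2c},\quad
f\triangleq\frac{1-(E-1)\lambda^{N+1}h/2}{E+1}.
\]
Then $f>0$ and $1-2f\ge\chi$. Let $\alpha_0\triangleq1/2$ and $\alpha_i\triangleq\lambda^{N+1-i}$ for $i\in[N]$. Choose integers
\[
\Lambda\ge(N+2)\log(1/\lambda),\qquad L\ge\max\{4N\Lambda,\ (137N)^{1/\gamma}\},
\]
whose values are polynomial in the size of the instance.

Let $\mathcal X=\{0,1,2\}$ and $\pi_0=(\frac12,\frac14,\frac14)$. The chain first moves to the uniform bit $Z\triangleq\min\{X_0,1\}$. For $k>3$, the extra symbols share the initial mass of symbol $2$ and never occur again.

The samples form consecutive blocks $0,\dots,N+1$. Blocks $0$ and $N+1$ have length $8NL$ and the others have length $L$, so $n=17NL$. The state is constant within each block. It changes only through the following moves, where successive moves are composed into one transition matrix:
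\begin{itemize}
\item Just before block $i\in[0,N]$, a state in $\{0,1\}$ \emph{enters} state $2$ with probability $\alpha_i$.
\item Just after block $i\in[N]$, state $2$ \emph{exits} to $x\in\{0,1\}$ with probability $\frac12\lambda^i\big(1+(-1)^xc_i/c\big)$.
\item Just before block $N+1$, a state in $\{0,1\}$ is flipped with probability $f$.
\end{itemize}
This chain can be written down in polynomial time.

We have $\sum_{i=1}^N\alpha_i=\sum_{i=1}^N\lambda^i\le2\lambda$. Thus state $2$ is never visited with probability $\Theta\triangleq\prod_{i=0}^N(1-\alpha_i)\ge1/4$, and $|\pi_t(2)-\frac12|\le\lambda$ in blocks $0,\dots,N$. The time of the first visit to state $2$ and the trajectory from then on are independent of $X_0$.

\emph{Forced redactions.} For $t$ in blocks $0,\dots,N$ and $x\in\{0,1\}$,
\[
\Pr(X_t=x\mid Z=x)\ge\tfrac14,\qquad\Pr(X_t=x\mid Z\ne x)\le2\lambda<\tfrac1{4E}.
\]
By Corollary~\ref{cor:basic}(ii), every private LRM has $q_t(0)=q_t(1)=1$ in these blocks. From now on we consider only such LRMs. The expected number of these forced redactions can be computed exactly. We call the expected number of all other redactions the \emph{excess}. For $i\in[0,N]$, let $Q_i$ be the product of $q_t(2)$ over block $i$.

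\emph{The last block.} Let $t_0$ be the first index of block $N+1$. For $x\in\{0,1\}$, let $z(x)$ be the probability that the chain visits state $2$, nothing is released before $t_0$, and $X_{t_0}=x$. This probability is the same for every value of $X_0$. Column $x$ of $F_{t_0-1}P_{t_0}$ has the entry $(1-f)\Theta+z(x)$ where $Z=x$, and $f\Theta+z(x)$ where $Z\neq x$. By the choice of $f$,
\begin{equation}\label{eq:test}
F_{t_0-1}P_{t_0}\e_x\in\K\iff\frac{z(x)}{\Theta\lambda^{N+1}}\ge\frac h2.
\end{equation}
We claim that, if $Q_0\le\lambda^{N+2}$, then
\begin{equation}\label{eq:estimate}
\frac{z(x)}{\Theta\lambda^{N+1}}=\frac12\sum_{i=1}^NQ_i\Big(1+(-1)^x(1-2f)\frac{c_i}c\Big)+R_x,\qquad0\le R_x\le3N^2\lambda.
\end{equation}
Consider first the trajectories that enter state $2$ for the first time just before block $i\in[N]$, exit just after it, and never enter again. Since $\alpha_i\lambda^i=\lambda^{N+1}$, their contribution to $z(x)$ is
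\[
\frac{\Theta\lambda^{N+1}}{1-\alpha_i}\cdot\frac{Q_i}2\Big(1+(-1)^x(1-2f)\frac{c_i}c\Big),
\]
where $1\le1/(1-\alpha_i)\le1+2\lambda$. Trajectories that are in state $2$ during block $0$ contribute at most $Q_0\le\lambda^{N+2}$. Every other contributing trajectory enters just before some block $i\ge1$ and exits just after some block $j>i$. For each pair $(i,j)$, this has probability at most $\alpha_i\lambda^j\le\lambda^{N+2}$. As $\Theta\ge1/4$,
\[
0\le R_x\le2N\lambda+4\lambda\Big(1+\binom N2\Big)=(2N^2+4)\lambda\le3N^2\lambda,
\]
which proves \eqref{eq:estimate}.

\emph{Yes-instances.} Let $\mathcal I$ be a solution. Always redact state $2$ in the blocks of $\mathcal I$ and always release it elsewhere. Release the last block entirely. Then $Q_i=1$ for $i\in\mathcal I$ and $Q_i=0$ otherwise. By \eqref{eq:estimate}, condition \eqref{eq:test} holds for both $x\in\{0,1\}$.

The vectors $F_{t-1}P_t\e_2$ for $t\le t_0$ and $F_t\mathbf 1$ for $t<t_0$ are multiples of $\mathbf 1$, and $F_t=0$ for $t\ge t_0$. By Lemma~\ref{lem:cone}, this LRM is private. Its excess is at most
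\[
D_{\mathrm{yes}}\triangleq hL\big(\tfrac12+\lambda\big).
\]

\emph{No-instances.} We show that every private LRM has excess at least
\[
D_{\mathrm{no}}\triangleq(h+1)(L-\Lambda)\big(\tfrac12-\lambda\big).
\]
Call block $i\in[0,N]$ \emph{costly} if $Q_i>\lambda^{N+2}$. Since $q\ge1+\log q$, a costly block of length $L'$ has $\sum_tq_t(2)\ge L'-\Lambda$. It thus adds at least $(L'-\Lambda)(\frac12-\lambda)$ to the excess. The bound follows if block $0$ is costly or if more than $h$ blocks are costly.

Otherwise, let $\mathcal I\subseteq[N]$ be the set of costly blocks, and choose $x\in\{0,1\}$ with $(-1)^x\sum_{i\in\mathcal I}c_i\le0$. Because there is no solution, either $|\mathcal I|\le h-1$, or $|\mathcal I|=h$ and $|\sum_{i\in\mathcal I}c_i|\ge1$. In both cases, \eqref{eq:estimate} gives
\[
\frac{z(x)}{\Theta\lambda^{N+1}}\le\frac h2-\frac{\chi}{2c}+N\lambda+3N^2\lambda<\frac h2.
\]
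By \eqref{eq:test} and Lemma~\ref{lem:cone}, $q_{t_0}(x)=1$. The state is constant within the block, so column $x$ is unchanged at the next index. By induction, $q_t(x)=1$ throughout the last block. There $\pi_t(x)\ge\Theta/2\ge1/8$, so the excess is at least $NL\ge D_{\mathrm{no}}$.

\emph{The gap.} Since $(N+1)\lambda\le1/16$ and $L\ge4N\Lambda$,
\[
D_{\mathrm{no}}-D_{\mathrm{yes}}\ge\frac L2-(N+1)\lambda L-\frac{(h+1)\Lambda}2\ge\frac L4.
\]
The resulting bounds on $\nu_\star$ for yes- and no-instances are computable in polynomial time. They differ by at least $L/(4n)=1/(68N)>2n^{-\gamma}$. An approximation of $\nu_\star$ within $n^{-\gamma}$ therefore decides the instance. \qed

\end{document}
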